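\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{A short proof of boundedness for the consistent distributed Kalman
filter with global observability over a strongly connected network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the boundedness theorem of He, Xue and Fang
for the distributed Kalman filter with covariance intersection (CI) fusion.
The system is linear, time-varying and uniformly completely observable from
all sensors together. Its system matrices are bounded, and its process noise
covariances are bounded and uniformly positive definite. The network is a
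fixed strongly connected directed graph, and the CI weights are either
positive constants or the adaptive weights of those authors. Firstly, the
filter is reduced to two matrix inequalities. Then, a rescaling and a
dimension count show that an unbounded covariance would produce a nonzero
trajectory of a limiting system which no sensor observes. No system matrix is
inverted, so the partial nonsingularity assumption of the original theorem is
not needed. Furthermore, in the same setting, we derive an explicit bound and
show that any initial bias decays exponentially. Finally, two examples outside
the scope of the original theorem are given.
\end{abstract}

\section{Introduction}
In a sensor network, each device typically measures only a part of the state
of a dynamic system. A centralized Kalman filter gathers all measurements at
one place. A distributed filter lets each sensor keep its own estimate and
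improve it by exchanging data with its neighbors \cite{Olfati,Cattivelli}.
The errors of neighboring sensors are then correlated, and the correlations
are not known locally. Covariance intersection (CI) \cite{Julier} fuses such
estimates consistently: the matrix $P_{k,i}$ computed by Sensor $i$ at the
$k$th moment dominates its true error covariance.

The basic question is whether $P_{k,i}$ stays bounded under global
observability, that is, when the sensors observe the system jointly but
perhaps not individually. In \cite{BC14}, Battistelli and Chisci answer it for
time-invariant systems with a nonsingular system matrix. Related filters are
analyzed in \cite{B15,BC16,WangRen}, and the steady state is studied in
\cite{Qian}. Detectability conditions are considered in
\cite{Chang,Li,Talebi}. In particular, \cite{Talebi} states a stability result
for a constant system matrix with no nonsingularity hypothesis.

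For time-varying systems, He, Xue and Fang \cite{HXF} introduce the consistent
distributed Kalman filter (CDKF) with adaptive CI weights. Their main result
\cite[Theorem 4]{HXF} bounds $P_{k,i}$ when the system matrix $A_k$ is
uniformly nonsingular on long enough time windows which recur with bounded
gaps. In \cite[Theorem 1]{Hu}, Hu, Chen, Sun and Yu give the most concise
earlier proof known to us. It allows time-varying graphs, but requires uniform
nonsingularity at every moment. Both proofs follow the method of \cite{BC14},
which has five steps:
\begin{itemize}
\item[(a)] bound $P_{k,i}$ uniformly from below;
\item[(b)] absorb the process noise covariance $Q_k$, to get
$(A_kP_{k,i}A_k^T+Q_k)^{-1}\ge\eta A_k^{-T}P_{k,i}^{-1}A_k^{-1}$ with
$\eta>0$;
\item[(c)] iterate this inequality over the network;
\item[(d)] bound the entries of products of weight matrices from below;
\item[(e)] compare the resulting backward sum with the observability Gramian.
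\end{itemize}
The proof in \cite{HXF} also needs a comparison theorem for the adaptive
weights, a selection of windows, and a separate estimate between the windows.

The proof in this paper uses none of these steps. It follows the directions in
which $P_{k,i}$ is very large. Such a direction must be invisible to Sensor
$i$, and it must be inherited from every neighbor. These two facts are
incompatible with global observability. Our contributions are the following.
\begin{enumerate}
\item We prove \cite[Theorem 4]{HXF} by extracting a convergent subsequence
and counting dimensions (Theorem \ref{thm_main}). The only preparation is
Lemma \ref{lem_two}, which is read off from the filter equations.
\item The proof needs only four of the five assumptions of \cite{HXF}: the
noise conditions, global observability, a fixed strongly connected graph and
bounded $A_k$. Thus $A_k$ may be singular at every moment. We know of no
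earlier result of this kind for time-varying $A_k$.
\item Under the same assumptions and for the same weights, we give an explicit
bound (Theorem \ref{thm_explicit}) and remove nonsingularity from the
convergence result \cite[Theorem 5]{HXF} (Theorem \ref{thm_conv}). The main
proof does not depend on these supplements.
\end{enumerate}

The general devices used here are classical. Boundedness is proved through a
rescaled limit in stochastic approximation \cite{Borkar}, and limits of time
shifts are standard for nonautonomous systems \cite{Artstein}. The
stabilization of dimensions is the idea behind Fitting's lemma. What we add is
the observation that, for CI fusion, stable dimensions force all sensors to
share one subspace.

Section II fixes the notations, and Section III describes the system and the
filter. The analysis is in Section IV. Section V contains the examples, and
Section VI concludes.

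\section{Preliminaries and Notations}
The network is a directed graph $\mathcal G$ on $\mathcal V=\{1,\dots,N\}$,
described by a row stochastic matrix $[a_{i,j}]$ with positive diagonal.
Sensor $i$ receives data from the sensors in
$\mathcal N_i=\{j:a_{i,j}>0\}$. Note that $i\in\mathcal N_i$. Strong
connectivity means that any two nodes $i,j$ are joined by a path
$i=i_0,i_1,\dots,i_l=j$ with $i_{r+1}\in\mathcal N_{i_r}$.

We write $I_n$ for the identity matrix, $\|\cdot\|$ for the Euclidean or
spectral norm, $E\{\cdot\}$ for expectation and $[a:b]$ for the integers from
$a$ to $b$. Symmetric matrices are compared in the positive semidefinite
order. Recall that $0<X\le Y$ implies $Y^{-1}\le X^{-1}$. Also,
\begin{equation}\label{eq_range}
0\le X\le Y\quad\Longrightarrow\quad \ran X\subseteq\ran Y,
\end{equation}
because $\ker Y\subseteq\ker X$.

\section{Problem Formulation and Distributed Filtering Algorithm}
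The state $x_k\in\mathbb R^n$ and the measurements obey
\begin{equation}\label{eq_system}
\begin{cases}
x_{k+1}=A_kx_k+\omega_k, & k\ge0,\\
y_{k,i}=H_{k,i}x_k+v_{k,i}, & i\in\mathcal V,
\end{cases}
\end{equation}
where $\omega_k$ and $v_{k,i}$ have covariances $Q_k$ and $R_{k,i}$. Put
$\Phi_{k,k}=I_n$, $\Phi_{t,k}=A_{t-1}\cdots A_k$ for $t>k$, and
\[
S_{k,i}=H_{k,i}^TR_{k,i}^{-1}H_{k,i}.
\]
We keep Assumptions 1--4 of \cite{HXF}.

\begin{assumption}\label{ass_noise}
The noises are mutually uncorrelated zero-mean white Gaussian sequences, with
$R_{k,i}>0$ and $0<\bar Q_1\le Q_k\le\bar Q_2$ for fixed matrices
$\bar Q_1,\bar Q_2$. The initial state is independent of the noises and
Gaussian, with mean zero and covariance $P_0$.
\end{assumption}

\begin{assumption}\label{ass_obs}
For some integer $\bar N\ge1$, some $\alpha,\beta>0$ and all $k\ge0$,
\begin{equation}\label{eq_obs}
\alpha I_n\le\sum_{t=k}^{k+\bar N}\sum_{i\in\mathcal V}
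\Phi_{t,k}^TS_{t,i}\Phi_{t,k}\le\beta I_n .
\end{equation}
\end{assumption}

\begin{assumption}\label{ass_graph}
The graph $\mathcal G$ is fixed and strongly connected.
\end{assumption}

\begin{assumption}\label{ass_A}
For some $\beta_1>0$ and all $k\ge0$, $\|A_k\|^2\le\beta_1$.
\end{assumption}

The terms with $t=k$ in \eqref{eq_obs} show that $\|S_{k,i}\|\le\beta$.

\begin{remark}
Assumption 5 of \cite{HXF} asks in addition for $\beta_2>0$, an integer
$L\ge N+\bar N$ and an increasing sequence $\{k_l\}$ with bounded gaps, such
that $A_kA_k^T\ge\beta_2I_n$ on each window $[k_l:k_l+L-1]$. We do not assume
this.
\end{remark}

The CDKF is listed in Table \ref{tab_cdkf}. By the matrix inversion lemma, its
measurement update satisfies the usual identities
\begin{equation}\label{eq_info}
\tilde P_{k,i}^{-1}=\bar P_{k,i}^{-1}+S_{k,i},\qquad
K_{k,i}=\tilde P_{k,i}H_{k,i}^TR_{k,i}^{-1}.
\end{equation}
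Since $Q_{k-1}>0$, the matrices $\bar P_{k,i}$, $\tilde P_{k,i}$ and $P_{k,i}$
are positive definite for $k\ge1$. As in \cite{HXF}, the weights do not depend
on the measured values, so these matrices are deterministic.

\begin{table}[t]
\caption{The CDKF of \cite{HXF} at Sensor $i$}\label{tab_cdkf}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l}
\hline\hline
\textbf{Initialization:} $\hat x_{0,i}=0$, \ $P_{0,i}\ge P_0$.\\
\textbf{Prediction:}\\
$\bar x_{k,i}=A_{k-1}\hat x_{k-1,i}$, \
$\bar P_{k,i}=A_{k-1}P_{k-1,i}A_{k-1}^T+Q_{k-1}$.\\
\textbf{Measurement update:}\\
$K_{k,i}=\bar P_{k,i}H_{k,i}^T(H_{k,i}\bar P_{k,i}H_{k,i}^T+R_{k,i})^{-1}$,\\
$\phi_{k,i}=\bar x_{k,i}+K_{k,i}(y_{k,i}-H_{k,i}\bar x_{k,i})$,\\
$\tilde P_{k,i}=(I_n-K_{k,i}H_{k,i})\bar P_{k,i}$.\\
\textbf{Local fusion,} with $w_{k,i,j}\ge0$ and
$\sum_{j\in\mathcal N_i}w_{k,i,j}=1$:\\
$P_{k,i}^{-1}=\sum_{j\in\mathcal N_i}w_{k,i,j}\tilde P_{k,j}^{-1}$,\\
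$\hat x_{k,i}=P_{k,i}\sum_{j\in\mathcal N_i}w_{k,i,j}
\tilde P_{k,j}^{-1}\phi_{k,j}$.\\
\hline
\end{tabular}
\end{table}

\section{Performance Analysis}
\subsection{Error Evaluation and Consistency}
Let $e_{k,i}=\hat x_{k,i}-x_k$. The following known property explains why a
bound on $P_{k,i}$ matters. It is not used in the proof of that bound.

\begin{theorem}[\cite{Julier,HXF}]\label{thm_cons}
Under Assumption \ref{ass_noise}, the CDKF satisfies
$E\{e_{k,i}e_{k,i}^T\}\le P_{k,i}$ for all $i\in\mathcal V$ and $k\ge0$.
\end{theorem}
\begin{proof}
The standard argument is recalled in Appendix \ref{app_cons}.
\end{proof}

\subsection{Admissible CI Weights}
Some restriction on the weights is necessary. For instance, if $A_k=I_n$, a
sensor with $H_{k,i}=0$ and $w_{k,i,i}=1$ has $P_{k,i}\ge k\bar Q_1$.

\begin{definition}
The weights are \emph{admissible} if there is a constant $c\in(0,1]$ such that
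\begin{equation}\label{eq_adm}
P_{k,i}^{-1}\ge c\,\tilde P_{k,j}^{-1},\qquad
k\ge1,\ i\in\mathcal V,\ j\in\mathcal N_i .
\end{equation}
\end{definition}

Theorem 4 of \cite{HXF} concerns the adaptive weights designed there. They are
chosen by a semidefinite program under the constraint
$\sum_j(w_{k,i,j}-a_{i,j})\tilde P_{k,j}^{-1}>0$, and they equal $a_{i,j}$
when the program is infeasible. In both cases
$P_{k,i}^{-1}\ge\sum_ja_{i,j}\tilde P_{k,j}^{-1}$. Hence they are admissible,
with $c$ the smallest positive $a_{i,j}$. So are the constant weights
$a_{i,j}$, and any weights with a uniform positive lower bound.

\begin{lemma}\label{lem_two}
Under Assumption \ref{ass_noise} and with admissible weights, for all $k\ge1$
and $i\in\mathcal V$,
\begin{align}
cP_{k,i}&\le A_{k-1}P_{k-1,j}A_{k-1}^T+Q_{k-1},\quad j\in\mathcal N_i,
\label{eq_inherit}\\
cP_{k,i}&S_{k,i}P_{k,i}\le P_{k,i}.\label{eq_see}
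\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq_info} and \eqref{eq_adm},
$P_{k,i}^{-1}\ge c\bar P_{k,j}^{-1}+cS_{k,j}$. For \eqref{eq_inherit}, drop
the second term and invert. For \eqref{eq_see}, take $j=i$, drop the first
term and multiply by $P_{k,i}$ on both sides.
\end{proof}

\subsection{Boundedness and Convergence of CDKF}
We now prove the main result. It contains \cite[Theorem 4]{HXF}.

\begin{theorem}\label{thm_main}
Let Assumptions \ref{ass_noise}--\ref{ass_A} hold and let the weights be
admissible. Then there is a constant $p>0$ such that
\[
P_{k,i}\le pI_n,\qquad i\in\mathcal V,\ k\ge0 .
\]
\end{theorem}

\begin{proof}
Suppose that $\mu_k=\max_i\|P_{k,i}\|$ is unbounded. Choose moments
$\tau_1<\tau_2<\cdots$ such that $\mu_{\tau_r}\to\infty$ and
$\mu_k\le\mu_{\tau_r}$ for all $k\le\tau_r$.

\textbf{Step 1: Rescaling.}
For each integer $t\le0$ and each $i$, the matrices
\[
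P_{\tau_r+t,i}/\mu_{\tau_r},\qquad A_{\tau_r+t},\qquad S_{\tau_r+t,i}
\]
are defined for large $r$ and have norms at most $1$, $\sqrt{\beta_1}$ and
$\beta$. Along a diagonal subsequence they converge, for all $t$ and $i$, to
limits $Z_{t,i}\ge0$, $B_t$ and $D_{t,i}\ge0$, with $\max_i\|Z_{0,i}\|=1$.
Take $k=\tau_r+t$, divide \eqref{eq_inherit} by $\mu_{\tau_r}$ and divide
\eqref{eq_see} by $\mu_{\tau_r}^2$. Since $Q_k$ is bounded, in the limit
\[
cZ_{t,i}\le B_{t-1}Z_{t-1,j}B_{t-1}^T,\qquad Z_{t,i}D_{t,i}Z_{t,i}=0 .
\]
By \eqref{eq_range}, the subspaces $V_{t,i}=\ran Z_{t,i}$ therefore satisfy
\begin{align}
&V_{t,i}\subseteq B_{t-1}V_{t-1,j}, && j\in\mathcal N_i,\label{eq_V1}\\
&\xi^TD_{t,i}\,\xi=0, && \xi\in V_{t,i}.\label{eq_V2}
\end{align}

\textbf{Step 2: Counting dimensions.}
Taking $j=i$ in \eqref{eq_V1} gives
\[
\dim V_{t,i}\le\dim(B_{t-1}V_{t-1,i})\le\dim V_{t-1,i}\le n .
\]
So there is $t_0\le0$ such that each $\dim V_{t,i}$ is constant on $t\le t_0$.
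For these $t$ we get $V_{t,i}=B_{t-1}V_{t-1,i}$ for every $i$, and
\eqref{eq_V1} becomes
\[
V_{t,i}\subseteq V_{t,j},\qquad j\in\mathcal N_i .
\]
By strong connectivity, $V_{t,1},\dots,V_{t,N}$ are one subspace $V_t$. It is
nonzero, because $\dim V_t\ge\max_i\dim V_{0,i}\ge1$.

Put $s=t_0-\bar N$, pick $0\ne\xi_s\in V_s$, and let
$\xi_t=B_{t-1}\xi_{t-1}\in V_t$ for $s<t\le t_0$. Passing to the limit in
\eqref{eq_obs} with $k=\tau_r+s$ and using \eqref{eq_V2}, we obtain
\[
\alpha\|\xi_s\|^2\le\sum_{t=s}^{t_0}\sum_{i\in\mathcal V}
\xi_t^TD_{t,i}\,\xi_t=0 ,
\]
a contradiction.
\end{proof}

\begin{remark}
Step 2 shows why nonsingularity is unnecessary. A singular matrix may lower
$\dim V_{t,i}$, but nothing can raise it, since the noise disappears under the
rescaling. The dimension thus drops at most $n$ times. At all other moments
$B_{t-1}$ maps $V_{t-1,i}$ bijectively onto $V_{t,i}$.
\end{remark}

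Like \cite[Theorem 4]{HXF}, Theorem \ref{thm_main} asserts that a bound exists.
An explicit bound follows from the same idea if dimensions are replaced by
determinants. Put $q=\|\bar Q_2\|$, $h=\bar N+1$, $d=nN$ and
\begin{gather*}
\gamma=\Big(\frac{(1+q)(1+\beta_1)}{c}\Big)^{d},\qquad
\kappa=\frac{Nh(\beta+1/c)}{\alpha},\\
C=\gamma^{h(d+1)}\kappa^{d},\qquad
F_k=\prod_{i\in\mathcal V}\det(I_n+P_{k,i}).
\end{gather*}

\begin{theorem}\label{thm_explicit}
Let Assumptions \ref{ass_noise}--\ref{ass_A} hold and let the weights be
admissible. Then, for every $i\in\mathcal V$,
\[
\sup_{k\ge0}\|P_{k,i}\|\le\max\{C,\gamma^{\bar N}F_0\},\quad
\limsup_{k\to\infty}\|P_{k,i}\|\le C .
\]
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app_explicit}.
\end{proof}

\begin{remark}
The constant $C$ is very conservative, but it does not depend on the initial
matrices. Under their nonsingularity assumptions, the proofs in \cite{HXF,Hu}
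reach such a bound after a fixed number of steps. That property is not part of
the statement of \cite[Theorem 4]{HXF}, and Theorem \ref{thm_explicit} gives
only its asymptotic form.
\end{remark}

The last result extends \cite[Theorem 5]{HXF}, in which the $A_k$ lie in a
compact set of nonsingular matrices.

\begin{theorem}\label{thm_conv}
Let Assumptions \ref{ass_noise}--\ref{ass_A} hold and let the weights be
admissible. If the CDKF is started from arbitrary deterministic estimates
$\hat x_{0,i}$, then $E\{e_{k,i}\}\to0$ exponentially for every
$i\in\mathcal V$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app_conv}.
\end{proof}

\section{Examples}
Both examples satisfy Assumptions \ref{ass_noise}--\ref{ass_A} and violate
Assumption 5 of \cite{HXF}. In each, the network is a directed ring with
self-loops, the weights are admissible, and the noise covariances are constant
and positive definite.

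\subsection{Adding relay nodes}
The first simulation in \cite{HXF} uses
\begin{gather*}
A_k=\begin{pmatrix}1.1&0.05\\1.1&0.1\sin\frac{k\pi}{6}\end{pmatrix},\\
H_{k,1}=\big(1+\sin\tfrac{k\pi}{12},\ 0\big),\quad
H_{k,3}=\big(-1,\ 1+\cos\tfrac{k\pi}{12}\big),
\end{gather*}
and two further sensors with $H_{k,i}=0$. The rows $H_{k,1}$ and $H_{k,3}$ are
independent unless $k\equiv12$ or $18\pmod{24}$. At those moments $A_k$ is
nonsingular and the rows at moment $k+1$ are independent. By periodicity,
\eqref{eq_obs} holds with $\bar N=1$.

The determinant $\det A_k=0.11(\sin\frac{k\pi}{6}-\frac12)$ vanishes for
$k\equiv1,5\pmod{12}$, so at most seven consecutive $A_k$ are nonsingular. If
three or more sensors with $H_{k,i}=0$ are added, then $N+\bar N\ge8$ and
Assumption 5 of \cite{HXF} fails. Theorem \ref{thm_main} applies to any number
of such sensors.

\subsection{A system which is singular at every moment}
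Let $n=N=3$, let $H_{k,i}$ be the $i$th row of $I_3$, let $R_{k,i}=1$, and let
\[
A_k=\begin{pmatrix}2&0&\cos k\\0&2&\sin k\\0&0&0\end{pmatrix}.
\]
Here $\|A_k\|^2=5$. With $\bar N=1$, the sum in \eqref{eq_obs} is
$I_3+A_k^TA_k$, so one can take $\alpha=1$ and $\beta=6$. Each sensor misses at
least one of the unstable trajectories $(2^k,0,0)^T$ and $(0,2^k,0)^T$.
Nevertheless, all error covariances are bounded by Theorems \ref{thm_cons} and
\ref{thm_main}.

\section{Conclusion}
The boundedness theorem for the CDKF has been derived from two one-step
inequalities by a rescaling and a dimension count. The argument treats constant
and adaptive weights together. It shows that, under the other four assumptions
of \cite{HXF}, neither boundedness nor convergence of the mean error needs any
nonsingularity of the system matrices. Time-varying graphs, as in \cite{Hu},
have not been considered.

\appendices
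\section{Proof of Theorem \ref{thm_cons}}\label{app_cons}
Table \ref{tab_cdkf} and \eqref{eq_info} give the error equation
\begin{equation}\label{eq_error}
P_{k,i}^{-1}e_{k,i}=\sum_{j\in\mathcal N_i}w_{k,i,j}z_{k,j},
\end{equation}
where
\[
z_{k,j}=\bar P_{k,j}^{-1}(A_{k-1}e_{k-1,j}-\omega_{k-1})
+H_{k,j}^TR_{k,j}^{-1}v_{k,j}.
\]
For vectors $z_j$ and weights $w_j\ge0$ with sum $1$, convexity of
$z\mapsto(u^Tz)^2$ for each $u$ yields
\begin{equation}\label{eq_convex}
\Big(\sum_jw_jz_j\Big)\Big(\sum_jw_jz_j\Big)^T\le\sum_jw_jz_jz_j^T .
\end{equation}

The claim holds at $k=0$ by the initialization. Suppose that it holds at $k-1$
for all sensors. Since $e_{k-1,j}$, $\omega_{k-1}$ and $v_{k,j}$ are
uncorrelated,
$E\{z_{k,j}z_{k,j}^T\}\le\bar P_{k,j}^{-1}+S_{k,j}=\tilde P_{k,j}^{-1}$.
Then \eqref{eq_error} and \eqref{eq_convex} give
$P_{k,i}^{-1}E\{e_{k,i}e_{k,i}^T\}P_{k,i}^{-1}\le P_{k,i}^{-1}$, which is the
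claim at $k$. \hfill$\square$

\section{Proof of Theorem \ref{thm_explicit}}\label{app_explicit}
Let $Y_{t,j}=I_n+P_{t,j}$. For $t\ge1$ define
\[
U_{t,j}=\frac{1+q}{c}\big(I_n+A_{t-1}Y_{t-1,j}A_{t-1}^T\big),\quad
\rho_{t,j}=\frac{\det U_{t,j}}{\det Y_{t,j}} .
\]
By \eqref{eq_inherit}, $Y_{t,i}\le U_{t,j}$ for $j\in\mathcal N_i$. In
particular, all eigenvalues of $Y_{t,j}^{-1/2}U_{t,j}Y_{t,j}^{-1/2}$ are at
least $1$, so none exceeds their product $\rho_{t,j}$. Hence $\rho_{t,j}\ge1$
and $U_{t,j}\le\rho_{t,j}Y_{t,j}$. It follows that
\begin{align}
Y_{t,i}&\le\rho_{t,j}Y_{t,j},\qquad j\in\mathcal N_i,\label{eq_space}\\
A_{t-1}Y_{t-1,j}A_{t-1}^T&\le\rho_{t,j}Y_{t,j}.\label{eq_time}
\end{align}
If $Y\ge I_n$ and $\|A\|^2\le\beta_1$, then
\begin{align*}
\det(I_n+AYA^T)&=\det(I_n+Y^{1/2}A^TAY^{1/2})\\
&\le(1+\beta_1)^n\det Y .
\end{align*}
Therefore
\begin{equation}\label{eq_F}
1\le\prod_{j\in\mathcal V}\rho_{t,j}\le\gamma F_{t-1}/F_t .
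\end{equation}

Fix $k\ge0$ and put $s=k+1$, so that $s+\bar N=k+h$. Let $\rho$ be the product
of all $\rho_{t,j}$ with $t\in[s:s+\bar N]$ and $j\in\mathcal V$. By
\eqref{eq_F}, $\rho\le\gamma^hF_k/F_{k+h}$. Given $i,j\in\mathcal V$ and
$t\in[s:s+\bar N]$, apply \eqref{eq_space} at moment $s$ along a path from $i$
to $j$ without repeated nodes. Then apply \eqref{eq_time} at node $j$ for the
moments $s+1,\dots,t$. No factor occurs twice, so
\[
\Phi_{t,s}Y_{s,i}\Phi_{t,s}^T\le\rho\,Y_{t,j}.
\]
Since $S_{t,j}\le\beta I_n$ and $cS_{t,j}\le P_{t,j}^{-1}$, we have
$\tr(S_{t,j}Y_{t,j})\le n(\beta+1/c)$. Thus \eqref{eq_obs} gives
\begin{align*}
\alpha\tr Y_{s,i}
&\le\sum_{t=s}^{s+\bar N}\sum_{j\in\mathcal V}
\tr\big(S_{t,j}\Phi_{t,s}Y_{s,i}\Phi_{t,s}^T\big)\\
&\le\rho\,Nhn(\beta+1/c),
\end{align*}
that is, $\tr Y_{s,i}\le n\kappa\rho$. By the arithmetic--geometric mean
inequality, $F_s\le(\kappa\rho)^d$. Using \eqref{eq_F} and $\gamma\ge1$,
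\[
F_{k+h}\le\gamma^hF_s\le\gamma^h\big(\kappa\gamma^hF_k/F_{k+h}\big)^d .
\]
This rearranges to
\[
F_{k+h}/C\le(F_k/C)^{d/(d+1)} .
\]
By \eqref{eq_F}, $F_k\le\gamma^{\bar N}F_0$ for $k\in[0:h-1]$. Iteration now
gives $F_k\le\max\{C,\gamma^{\bar N}F_0\}$ for all $k$, and
$\limsup_kF_k\le C$. The theorem follows from $\|P_{k,i}\|\le F_k$.
\hfill$\square$

\section{Proof of Theorem \ref{thm_conv}}\label{app_conv}
We use the Lyapunov argument of \cite{BC14,HXF}, written in covariance form so
that $A_k^{-1}$ does not appear. A related estimate for regression models is
\cite[Theorem 4.1]{Xie}.

By Theorem \ref{thm_main} and Assumptions \ref{ass_noise} and \ref{ass_A}, the
matrices $\bar P_{k,j}$ are uniformly bounded. As $Q_{k-1}\ge\bar Q_1>0$, there
is $\lambda\in(0,1)$ with $Q_{k-1}\ge(1-\lambda)\bar P_{k,j}$ for all $k\ge1$
and all $j$. Equivalently,
\begin{equation}\label{eq_contract}
A_{k-1}P_{k-1,j}A_{k-1}^T\le\lambda\bar P_{k,j}.
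\end{equation}
Let $b_{k,i}=E\{e_{k,i}\}$. We claim that, for some $\nu>0$,
\begin{equation}\label{eq_bias}
b_{k,i}b_{k,i}^T\le\nu\lambda^kP_{k,i},\qquad k\ge1,\ i\in\mathcal V .
\end{equation}
Since $P_{1,i}>0$, we can choose $\nu$ so that this holds at $k=1$. Suppose
that it holds at $k-1$. Taking expectations in \eqref{eq_error} gives
\[
P_{k,i}^{-1}b_{k,i}=\sum_{j\in\mathcal N_i}
w_{k,i,j}\bar P_{k,j}^{-1}A_{k-1}b_{k-1,j}.
\]
By \eqref{eq_convex}, \eqref{eq_contract} and \eqref{eq_info},
\[
P_{k,i}^{-1}b_{k,i}b_{k,i}^TP_{k,i}^{-1}
\le\nu\lambda^k\sum_{j\in\mathcal N_i}w_{k,i,j}\bar P_{k,j}^{-1}
\le\nu\lambda^kP_{k,i}^{-1}.
\]
This proves \eqref{eq_bias}. With Theorem \ref{thm_main}, it yields
$\|b_{k,i}\|^2\le\nu p\lambda^k$ for all $k\ge1$. \hfill$\square$

\end{document}
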